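\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf The price of confidence in discrepancy bounds\\ for randomized point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aistleitner and Hofer showed that $N$ Monte Carlo points in $[0,1)^s$ have star-discrepancy $O(\sqrt{(s+u)/N})$ with probability at least $1-e^{-u}$. We ask whether a better sampling method can avoid the term $u$. We consider all methods which produce uniformly distributed points and randomize the $s$ coordinates independently, such as Latin hypercube sampling and the shifting or scrambling of an arbitrary point set. Suppose that $N \leq s^A$ and $20 \log N \leq u \leq s \log s$. We prove that for every such method there is a fixed anchored box whose volume is estimated with error at least $c(A) \min\{1,\sqrt{u/N}\}$ with probability greater than $e^{-u}$. For $N \leq s^A$ and $u \geq s$ it follows that the best star-discrepancy bound which such a method can satisfy with probability $1-e^{-u}$ has order $\min\{1,\sqrt{u/N},\sqrt{s \log s/N}\}$. Thus for polynomially many points and failure probabilities between $s^{-s}$ and $e^{-s}$, plain Monte Carlo is optimal in this class up to a constant factor. This is false without the independence of the coordinates.
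\end{abstract}

\section{Introduction and statement of results}

For a point set $X=(X_1,\dots,X_N)$ in $[0,1)^s$ and an anchored box $B=[0,x)$ let
$$
\Delta(X,B) = \frac{1}{N} \sum_{n=1}^N \one_B(X_n) - \lambda(B),
$$
where $\lambda$ is the Lebesgue measure. The supremum of $|\Delta(X,B)|$ over all anchored boxes is the \emph{star-discrepancy} $D_N^*(X)$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{hnww} used independent uniform points (Monte Carlo points) to show that $D_N^* \leq c_{\mathrm{abs}} \sqrt{s/N}$ can always be achieved. Aistleitner and Hofer \cite{ah} quantified the probability of success. If $q \in (0,1)$ and $u = \log((1-q)^{-1})$, then a Monte Carlo point set satisfies
\begin{equation} \label{ah}
D_N^*(X) \leq 5.7 \sqrt{\frac{4.9\, s + u}{N}}
\end{equation}
with probability at least $q$. Smaller constants in estimates of this type can be found in \cite{gh,gpw,suz}. For a single box the corresponding statement is Hoeffding's inequality, by which
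\begin{equation} \label{hoeff}
|\Delta(X,B)| \leq \sqrt{\frac{u + \log 2}{2N}}
\end{equation}
with probability at least $q$.

In \eqref{ah} the term $s$ pays for the supremum over all boxes, and the term $u$ pays for the confidence. The first term has been studied extensively, and this paper is concerned with the second. It might seem to be a mere defect of Monte Carlo sampling, where nothing prevents the points from clustering. Can it be avoided by starting from a well-distributed point set and randomizing it?

We regard a random point set as an $N \times s$ matrix $X=(X_{n,i})$, and call it a \emph{product design} if every entry is uniformly distributed on $[0,1)$ and the $s$ columns are independent. The dependence within a column is arbitrary. Monte Carlo point sets, Latin hypercube samples and jittered samples are product designs. So is the image of any deterministic point set under a uniform shift modulo one \cite{cp}, a uniform digital shift, or Owen's scrambling \cite{owen}. Our main result says that, with polynomially many points, none of these methods improves \eqref{hoeff} by more than a constant factor over a wide range of confidence levels.

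\begin{theorem} \label{th1}
For every $A \geq 2$ there is a constant $c(A)>0$ with the following property. Let $2 \leq N \leq s^A$ and $20 \log N \leq u \leq s \log s$, and let $X$ be a product design of $N$ points in $[0,1)^s$. Then there is a non-random anchored box $B$ such that
$$
\PP \left( |\Delta(X,B)| > c(A) \min \left\{ 1, \sqrt{\frac{u}{N}} \right\} \right) > e^{-u}.
$$
\end{theorem}

The limit $u \leq s \log s$ has the correct order, since from this point on further confidence is free. To state this, let $\delta(q,N,s)$ be the infimum of all $\ve$ for which some product design satisfies $\PP(|\Delta(X,B)| \leq \ve) \geq q$ for each anchored box $B$. Define $\delta^*(q,N,s)$ in the same way by the condition $\PP(D_N^*(X) \leq \ve) \geq q$. We allow $q=1$, which corresponds to $u=\infty$.

\begin{cor} \label{co1}
Let $A \geq 2$, $s \geq 3$ and $2 \leq N \leq s^A$. If $1-e^{-s} \leq q \leq 1$, then
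$$
\delta^*(q,N,s) \asymp \min \left\{ 1,\ \sqrt{\frac{\log((1-q)^{-1})}{N}},\ \sqrt{\frac{s \log s}{N}} \right\}.
$$
If $1-N^{-20} \leq q \leq 1$, the same holds for $\delta(q,N,s)$. The constants in the upper bounds are absolute, and those in the lower bounds depend only on $A$.
\end{cor}

The condition $q \geq 1-e^{-s}$ covers the whole range in which $q$ affects the order of \eqref{ah}. By conditioning, the lower bound for the star-discrepancy extends to mixtures of product designs, for example to a randomly shifted lattice whose generating vector is random as well. It does not extend to all unbiased methods, as the following simple observation shows.

\begin{prop} \label{pr1}
For all $s \geq 1$ and $N \geq 2$ there is a random point set $X$ such that every point $X_n$ is uniformly distributed on $[0,1)^s$ and, with probability one,
$$
D_N^*(X) \leq 5.7 \sqrt{\frac{4.9\, s + \log N}{N}} + \frac{1}{N}.
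$$
\end{prop}

The price of confidence is therefore caused by randomizing the coordinates independently. The table gives the order of the best factor $c$ for which $D_N^* \leq c \sqrt{s/N}$ can hold with probability at least $q$, when $s$ is large and $s \log s \leq N \leq s^A$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c|}
\hline
$1-q$ & $e^{-s}$ & $(\log s)^{-s}$ & $s^{-s}$ & $0$ \\
\hline
product designs & $1$ & $\sqrt{\log \log s}$ & $\sqrt{\log s}$ & $\sqrt{\log s}$ \\
\hline
all designs with uniform points & $O(1)$ & $O(1)$ & $O(1)$ & $O(1)$ \\
\hline
\end{tabular}
\end{center}
Some restriction on $N$ is needed in Theorem \ref{th1}, because in fixed dimension all shifts of a low-discrepancy point set have discrepancy $O((\log N)^{s-1}/N)$. We do not know whether the assumption $u \geq 20 \log N$ can be relaxed to $u \geq u_0(A)$.

The closest earlier results concern particular designs. Doerr \cite{doerr} proved that Monte Carlo point sets typically have star-discrepancy of order at least $\sqrt{s/N}$ when $N \geq s$. Doerr, Doerr and Gnewuch \cite{ddg} proved a corresponding bound for Latin hypercube samples, for which an analogue of \eqref{ah} is due to Gnewuch and Hebbinghaus \cite{gh}. To a general design one can apply lower bounds that hold for every point set. Hinrichs \cite{hin} gives the order $\min\{1,s/N\}$, and Dick \cite[Lemma 2.2]{dick} gives the order $N^{-1/2}$ for $N \leq s^A$. However, bounds of this kind do not depend on $q$, and by \cite{hnww} they can never exceed the order $\sqrt{s/N}$. The optimal dependence on the confidence level for smooth integrands in fixed dimension was studied by Kunsch and Rudolf \cite{kr}.

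Several ingredients of our proof have precedents. Boxes obtained by cutting thin slabs off the cube appear in \cite{doerr,stein}, and products of a bounded number of centered test functions in \cite{dick}. Riesz products were brought into discrepancy theory by Hal\'asz \cite{hal}, and Lemma \ref{mixed} is modelled on Littlewood's mixed-norm inequality \cite{lit}. Here the Riesz products are used to change the distribution of the columns of $X$. The nonlinear effects of this change are controlled by a one-sided differentiation formula (Lemma \ref{diff}), which avoids the loss of a logarithmic factor.

\section{Preliminaries}

We write $|y|_1$, $|y|_2$, $|y|_\infty$ for the usual norms of a vector $y$, and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. A real function $g$ of finitely many independent uniform signs $\xi_j$ is a multilinear polynomial $\sum_J \hat g(J) \prod_{j \in J} \xi_j$. We need the hypercontractive inequality of Bonami \cite{bon}; see also \cite[Chapter 9]{od}.

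\begin{lemma} \label{bonami}
For $p \geq 2$ we have
$$
\|g\|_p^2 \leq \sum_J (p-1)^{|J|} \hat g(J)^2,
$$
and for $1 < p \leq 2$ the reverse inequality holds. In particular, if $g$ has degree at most $v$ and $p \geq 2$, then $\|g\|_p \leq (p-1)^{v/2} \|g\|_2$.
\end{lemma}

We also use Bernstein's inequality for a polynomial $P$ of degree at most $T$ in one variable:
\begin{equation} \label{bern}
|P'(0)| \leq \frac{T}{\theta} \max_{|t| \leq \theta} |P(t)| \qquad (\theta>0).
\end{equation}
The next lemma recovers a sum $\sum y_i$ from a bounded number of products $\prod (1-ty_i)$. What matters is that the lower bound for the error involves only the Euclidean norm of $y$.

\begin{lemma} \label{diff}
Let $R \geq 1$ be an integer and $t_\ell = \ell/(2R)$ for $0 \leq \ell < 2R$. There are numbers $a_0,\dots,a_{2R-1}$ and $K_R$, depending only on $R$, such that for all $d \geq 1$ and all $y \in \mathbb{R}^d$ with $|y|_\infty \leq 1/2$ and $\min_i y_i \geq -1/d$,
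$$
-K_R |y|_2^{2R} \leq \sum_{i=1}^d y_i - \sum_{\ell=0}^{2R-1} a_\ell \prod_{i=1}^d (1-t_\ell y_i) \leq K_R |y|_1^{2R}.
$$
\end{lemma}

\begin{proof}
Put $\varphi(t) = \prod_i (1-ty_i)$, so that $0<\varphi \leq e$ on $[0,1]$. Let $P$ be the polynomial of degree less than $2R$ which interpolates $\varphi$ at the points $t_\ell$. By Lagrange's formula $-P'(0) = \sum_\ell a_\ell \varphi(t_\ell)$, where the $a_\ell$ depend only on $R$. The expression to be estimated is $P'(0)-\varphi'(0)$. By the remainder formula for interpolation it equals
$$
t_1 \cdots t_{2R-1} \frac{\varphi^{(2R)}(\zeta)}{(2R)!} = t_1 \cdots t_{2R-1}\, \varphi(\zeta)\, S_{2R}(w), \qquad w_i = \frac{y_i}{1-\zeta y_i},
$$
for some $\zeta \in [0,1]$, where $S_{2R}$ is the elementary symmetric polynomial of degree $2R$. Since $|w_i| \leq 2|y_i|$, the upper bound follows.

By Newton's identities, $(2R)!\, S_{2R}(w) = x^{2R} + \sum_{j<2R} b_j x^j$ with $x = \sum_i w_i$. Here $b_j$ is a fixed polynomial in the power sums $\sum_i w_i^v$, $2 \leq v \leq 2R$, and is homogeneous of degree $2R-j$ in $w$. These power sums are at most $|w|_2^v$ in absolute value, so $|b_j| = O_R(|w|_2^{2R-j})$. Monic polynomials of degree $2R$ with bounded coefficients are uniformly bounded from below. By scaling we get $S_{2R}(w) \geq -O_R(|w|_2^{2R})$, which gives the lower bound.
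\end{proof}

\section{Proof of Theorem \ref{th1}}

We argue by contradiction. If all boxes are integrated accurately, then the points must be well separated (Lemmas \ref{mixed} and \ref{good}). This allows us to construct, for each of many columns, a density which favors a positive sum of a certain test function over a thin slab (Lemma \ref{riesz}). Finally we show that these biases add up to an error of order $\sqrt{u/N}$, although the change of measure is too mild to make an event of probability $e^{-u}$ likely.

In this section the constants implied by $O$, $\ll$ and $\gg$ depend only on $A$. A box of volume $1/(2N)$ always has $|\Delta(X,B)| \geq 1/(2N)$. We may therefore assume that $N$, and hence $s$ and $u$, are sufficiently large in terms of $A$.

If $N<u$, we repeat every point $\lceil u/N \rceil$ times. This gives a product design with the same function $\Delta$ and with between $u$ and $2u$ points, and the assumptions of the theorem remain valid. So we may assume $N \geq u$. Next, as long as $u<s$ and $N \leq s^{3/2}$, we delete a coordinate. This also preserves the assumptions, because $s^{3/2} \leq (s-1)^2$ and $s \leq (s-1)\log(s-1)$ for large $s$. We are left with two cases:
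$$
\text{the \emph{sparse case} } s \leq u \leq N \leq s^{3/2}, \qquad \text{and the \emph{dense case} } s^{3/2} < N \leq s^A.
$$
Let $\ve = c \sqrt{u/N}$, where $c \in (0,1/3)$ is sufficiently small in terms of $A$. No implied constant will depend on $c$, and we take $N$ so large that $\ve \geq 1/N$. Assume that
\begin{equation} \label{hyp}
\PP(|\Delta(X,B)| > \ve) \leq e^{-u} \qquad \text{for every anchored box } B.
\end{equation}
We will use this assumption in the following way. Let $Z$ be a random variable with $|Z| \leq 1$ and $\PP(|Z|>\ve) \leq e^{-u/2}$. By the Cauchy--Schwarz inequality and $u \geq 20 \log N$,
\begin{equation} \label{change}
|\E (\rho Z)| \leq \ve + e^{-u/8} \leq 2\ve \qquad \text{whenever } \rho \geq 0,\quad \E \rho \leq 1,\quad \E \rho^2 \leq e^{u/4}.
\end{equation}

Set
$$
r = \lceil A \rceil + 1, \qquad d = \left\lfloor \frac{s}{3r+2} \right\rfloor, \qquad p = 400 r, \qquad
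\theta^2 = \frac{\min\{1,u/s\}}{4}, \qquad \tau^2 = \frac{\max\{1,u/s\}}{8p^2},
$$
with $\theta,\tau>0$. Then $d \leq s/11$, $Nd \leq s^r$, and
\begin{equation} \label{tau}
\theta \tau \gg \sqrt{u/s}, \qquad \tau^2 \leq \log s, \qquad e^{8p\tau^2} \leq s^{1/100}.
\end{equation}
Let $k=0$ in the sparse case and $k=3r$ in the dense case. Choose disjoint blocks $I_0,\dots,I_k,I_*$ of $d$ coordinates each, and put $I = I_0 \cup \dots \cup I_k$. For $x \in [0,1)^s$ and $i \in I_*$ define
$$
H(x) = \{ j \in I \cup I_* : x_j \geq 1-1/d \}, \qquad C_i = \{ n : X_{n,i} \geq 1-1/d \}.
$$
The random sets $C_i$ are independent, and each of them contains a given $n$ with probability $1/d$.

Let $\xi = (\xi^0,\dots,\xi^k) \in \{\pm 1\}^I$, written block by block, and $z \in \{\pm 1\}^{I_*}$ consist of independent uniform signs, independent of $X$. For $\omega = (\xi,z)$ let $B(\omega)$ be the anchored box defined by the conditions $x_j<1-1/d$ for all $j$ with $\omega_j=-1$. Then
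\begin{equation} \label{f}
f(\omega) := \Delta(X,B(\omega)) = \frac{1}{N} \sum_{n=1}^N \prod_{j \in H(X_n)} \frac{1+\omega_j}{2} - \prod_{j \in I \cup I_*} \left( 1 - \frac{1}{2d} + \frac{\omega_j}{2d} \right).
\end{equation}
In particular $\sum_J |\hat f(J)| \leq 2$.

We call an index $n$ \emph{labelled} if $H(X_n)$ contains exactly one element $j_l(n)$ of $I_l$ for each $l=0,\dots,k$. Its \emph{label} is $(j_0(n),\dots,j_k(n))$. Let $\nu(J)$ be the number of labelled $n$ with $J \subset H(X_n)$. Put
$$
K = 2^{k+3}, \qquad \eta = \theta^{-1} \ve \log(1/\ve).
$$
In the sparse case $\theta=1/2$ and $\ve \leq c$, so $\eta$ is as small as we wish when $c$ is small. In the dense case
\begin{equation} \label{eta}
\eta \ll \sqrt{s/N}\, (\log s)^{3/2} \leq s^{-1/4} (\log s)^{3/2}.
\end{equation}

\begin{lemma} \label{mixed}
Let $I'$ be one of the blocks $I_0,\dots,I_k,I_*$, and let $0 \leq v < r$. Then
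$$
\E \sum_{i \in I'} \Bigg( \sum_{J \subset I \setminus I',\ |J|=v} \big( \nu(\{i\} \cup J) - KN d^{-v-1} \big)_+^2 \Bigg)^{1/2} \ll N \eta\, (\log s)^{v/2}.
$$
\end{lemma}

\begin{proof}
For $i \in I'$ let $f_i$ be the average of $\omega_i f(\omega)$ over the signs in $I'$. It is a function of $X$ and the other signs, and $|f_i| \leq 1$. For $|t| \leq \theta$ the function
$$
\rho_t = \prod_{i \in I'} \big(1+t \operatorname{sgn}(f_i)\, \omega_i\big)
$$
is a probability density with $\E \rho_t^2 \leq (1+\theta^2)^d \leq e^{u/4}$. By \eqref{hyp} and \eqref{change}, the polynomial $P(t) = \E(\rho_t f)$ is bounded by $2\ve$ on $[-\theta,\theta]$. The absolute values of its coefficients have sum at most $2$, and $\theta \leq 1/2$. Hence deleting the terms of degree greater than $\lceil \log_2(1/\ve) \rceil$ changes $P$ by at most $\ve$ on this interval. Now \eqref{bern} gives
\begin{equation} \label{level1}
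\sum_{i \in I'} \E |f_i| = P'(0) \ll \eta.
\end{equation}
Fix $X$, and apply Lemma \ref{bonami} to $f_i$ with the exponent $\beta = 1+1/\log s$. We have $\|f_i\|_\beta \leq \|f_i\|_1^{1/\beta} \leq e^{2A} (\|f_i\|_1 + N^{-2})$. Therefore, with $J$ ranging as in the lemma,
$$
\Big( \sum_J \hat f(\{i\} \cup J)^2 \Big)^{1/2} \ll (\log s)^{v/2} \big( \|f_i\|_1 + N^{-2} \big).
$$
By \eqref{level1} and $dN^{-2} \leq \eta$, the sum of these quantities over $i \in I'$ has expectation $O(\eta (\log s)^{v/2})$.

On the other hand, \eqref{f} shows that
$$
\hat f(\{i\} \cup J) \geq \frac{1}{N} \sum_{n:\ \{i\} \cup J \subset H(X_n)} 2^{-|H(X_n)|} - d^{-v-1}.
$$
Condition on the columns with index in $I \cup \{i\}$. For labelled $n$ the conditional expectation of $2^{-|H(X_n)|}$ is at least $2^{-k-2} (1-\frac{1}{2d})^d \geq 1/K$. Thus $(\nu(\{i\} \cup J) - KNd^{-v-1})_+$ is at most $KN$ times the conditional expectation of $|\hat f(\{i\} \cup J)|$. The lemma follows by Jensen's inequality for the Euclidean norm.
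\end{proof}

We now put
$$
c_0 = \frac{e^{-k-1}}{2}, \qquad h = \left\lceil \frac{c_0 N}{4d} \right\rceil, \qquad W = s^{1/40}, \qquad \kappa = s^{-1/5}.
$$
In the dense case, two labelled indices (possibly equal) are called \emph{neighbors} if their labels agree in at least $r$ of the positions $1,\dots,k$. Given a set $G$ of labelled indices, we call $C \subset \{1,\dots,N\}$ \emph{rich} if $C \cap G$ has a subset $G_C$ of size $h$. In the dense case we require in addition that no $j \in I$ occurs in the labels of more than $\kappa h$ elements of $G_C$. We fix one such $G_C$ for every rich $C$.

For $\sigma \in \{\pm 1\}^{k+1}$ write $\sigma\xi = (\sigma_0 \xi^0,\dots,\sigma_k \xi^k)$, and let $\xi_+$ be the vector in $\{\pm 1\}^I$ with all entries $1$. Let $\mathcal{B}$ be the event that $|\Delta(X,B)|>\ve$ for $B=B(\xi_+,z)$ or for one of the boxes $B=B(\sigma\xi,z)$. By \eqref{hyp} we have $\PP(\mathcal{B}) \ll e^{-u}$.

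\begin{lemma} \label{good}
One can fix the columns with index in $I$, and a set $G$ of labelled indices, such that the following holds. Probabilities refer to $\xi$, $z$ and the columns in $I_*$.
\begin{itemize}
\item[(a)] In the sparse case each $j \in I_0$ is the label of at most $2KN/d$ elements of $G$. In the dense case each element of $G$ has $O(W)$ neighbors in $G$.
\item[(b)] $\sum_{i \in I_*} \PP(C_i \text{ is rich}) \gg d$.
\item[(c)] $\PP(\mathcal{B}) \leq e^{-u/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For the moment all columns are random. The expected number of labelled indices is $N(1-1/d)^{(d-1)(k+1)} \geq 2c_0 N$. We obtain $G$ by deleting some of them.

In the sparse case we delete $n$ if $\nu(\{j_0(n)\}) > 2KN/d$. This removes at most $2\sum_{j \in I_0} (\nu(\{j\}) - KN/d)_+$ indices. By Lemma \ref{mixed} the expectation of this number is $O(N\eta)$.

In the dense case we consider every choice of $r$ of the blocks $I_1,\dots,I_k$. Call a set $J$ with one element in each chosen block \emph{heavy} if $\nu(J)>W$, and delete all $n$ for which $H(X_n)$ contains a heavy set. To count the deletions, let $I'$ be the first chosen block. For $i \in I'$ let $b_i$ be the sum of $\nu(J)$ over the heavy sets containing $i$. As $KNd^{-r} \leq W/2$, a heavy set satisfies $(\nu(J)-KNd^{-r})^2 \geq W\nu(J)/4$. Lemma \ref{mixed} with $v=r-1$ gives
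$$
\E \sum_{i \in I'} \sqrt{b_i} \ll N \eta\, W^{-1/2} (\log s)^{r/2}.
$$
Since $b_i \leq \nu(\{i\})$, we also have $b_i \leq (\nu(\{i\})-KN/d)_+ + \sqrt{b_i KN/d}$. By Lemma \ref{mixed} with $v=0$ and \eqref{eta},
$$
\E \sum_{i \in I'} b_i \ll N\eta + N\eta \sqrt{\frac{N}{dW}}\, (\log s)^{r/2} = o(N).
$$
There are $O(1)$ choices of blocks. So in both cases we obtain a set $G$ which depends only on the columns in $I$, satisfies (a), and has $\E|G| \geq c_0 N$.

By independence, $\E \sum_{i \in I_*} |G \cap C_i| = \E|G| \geq c_0 N$. The terms which are smaller than $h$ contribute at most $c_0 N/4$. By Lemma \ref{mixed},
$$
\E \sum_{i \in I_*} \big(|G \cap C_i| - KN/d\big)_+ \ll N\eta,
$$
so the left-hand side is at most $c_0N/4$ as well. Hence the expected number of $i \in I_*$ with $|G \cap C_i| \geq h$ is at least $c_0 d/(2K)$. In the dense case we exclude those $i$ for which $\nu(\{i,j\}) > \kappa h$ for some $j \in I$. Since $KNd^{-2} = o(\kappa h)$, Lemma \ref{mixed} with $v=1$ and \eqref{eta} bound their expected number by
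$$
O\left( \frac{N\eta \sqrt{\log s}}{\kappa h} \right) = o(d).
$$
Thus the expected number of $i$ for which $C_i$ is rich is at least $2c_1 d$, where $c_1 = c_0/(8K)$. This number never exceeds $d$, so its conditional expectation given the columns in $I$ is at least $c_1 d$ with probability at least $c_1$. By Markov's inequality, (c) fails only with probability $O(e^{-u/2})$, which is less than $c_1$. Some realization therefore satisfies both (b) and (c).
\end{proof}

From now on the columns in $I$ and the set $G$ are fixed as in Lemma \ref{good}. This does not affect the distribution of the columns in $I_*$. We write $\E_*$ for the expectation over these columns and $z$, and $\E_\xi$ for the expectation over $\xi$. The norms $\|\cdot\|_p$ refer to $\xi$.

Our test function is
$$
F_\xi(x) = \prod_{l=0}^k g_l(\xi^l,x), \qquad \text{where} \quad g_l(y,x) = \prod_{j \in H(x) \cap I_l} \frac{1+y_j}{2} - \prod_{j \in H(x) \cap I_l} \frac{1-y_j}{2}.
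$$
As a polynomial in $y$, the function $g_l$ is multilinear and odd, and its coefficients are nonnegative with sum at most $1$. Hence $|F_\xi| \leq 1$ and $\E_\xi F_\xi(x) = 0$. For labelled $n$ we have $g_l(y,X_n) = y_{j_l(n)}$. The integral of $g_l(\xi^l,\cdot)$ is $(1-1/d)^a - (1-1/d)^{d-a}$, where $a$ is the number of negative signs in $\xi^l$. Its absolute value is at most $|\sum_{j \in I_l} \xi_j|/d$. Therefore $\bar F_\xi = \int F_\xi \, d\lambda$ satisfies
\begin{equation} \label{mean}
\|\bar F_\xi\|_2 \leq d^{-(k+1)/2} = o\big(\sqrt{d/N}\big)
\end{equation}
in both cases.

\begin{lemma} \label{riesz}
For each $C \subset \{1,\dots,N\}$ there is a vector $m(C) \in \mathbb{R}^{I_0}$, which may depend on $\xi^1,\dots,\xi^k$ but not on $\xi^0$, and which is zero unless $C$ is rich, with the following properties.
\begin{itemize}
\item[(i)] $|m(C)|_\infty \leq 1/p$ and $|m(C)|_2^2 \leq 2\tau^2$.
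\item[(ii)] If $i \in I_*$ and $C_i'$ is an independent copy of $C_i$, then $\big\|\, \E_* |\langle m(C_i),m(C_i') \rangle| \,\big\|_p \ll s^{-1/20}$.
\item[(iii)] Put $\psi_C = \prod_{j \in I_0} (1+m_j(C)\xi_j)$. If $C$ is rich, then
$$
\E_\xi \Big( \psi_C \sum_{n \in C} F_\xi(X_n) \Big) \geq \frac{\tau \sqrt{h}}{2}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
By multilinearity, the expectation in (iii) equals
\begin{equation} \label{gain}
\sum_{n \in C} \E_\xi \Big( g_0(m(C),X_n) \prod_{l=1}^k g_l(\xi^l,X_n) \Big).
\end{equation}

\emph{The sparse case.} For rich $C$ put $m_j(C) = \tau/\sqrt{h}$ if $j$ is the label of an element of $G_C$, and $m_j(C)=0$ otherwise. Since $\tau^2 \leq N/(8p^2 s)$ and $h \geq N/(2es)$, property (i) holds. By Lemma \ref{good}(a) we have $\PP(m_j(C_i) \neq 0) \leq 2KN/d^2$, and so
$$
\E_* \langle m(C_i),m(C_i') \rangle \leq \frac{\tau^2}{h}\, d \left( \frac{2KN}{d^2} \right)^2 \ll \frac{\tau^2 N}{d^2} \ll \frac{\log s}{\sqrt{s}}.
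$$
This proves (ii). All terms of \eqref{gain} are nonnegative, and the $h$ terms with $n \in G_C$ are equal to $\tau/\sqrt{h}$. This proves (iii).

\emph{The dense case.} For $n \in G$ put $\chi_n = \prod_{l=1}^k \xi_{j_l(n)}$, and for rich $C$ define
$$
M_j(C) = \sum_{n \in G_C,\ j_0(n)=j} \chi_n \qquad (j \in I_0).
$$
Let $C$ and $C'$ be rich, and possibly equal. Then $\langle M(C),M(C') \rangle$ is the sum of $\chi_{n_1}\chi_{n_2}$ over the pairs $(n_1,n_2) \in G_C \times G_{C'}$ with $j_0(n_1)=j_0(n_2)$. Its mean $\Gamma(C,C')$ is the number of pairs with identical labels. Its variance is the number of choices of two pairs $(n_1,n_2)$, $(n_3,n_4)$ in this sum for which $\chi_{n_1}\chi_{n_2}$ and $\chi_{n_3}\chi_{n_4}$ are the same non-constant monomial.

For such a choice, in each of the $3r$ positions $1,\dots,k$ the entries of the four labels split into two pairs of equal entries. One of the three possible splittings must occur in at least $r$ positions.
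\begin{itemize}
\item Suppose it is $13|24$ or $14|23$. There are at most $h \cdot \kappa h$ choices for $(n_1,n_2)$. Each of $n_3,n_4$ is a neighbor of one of these, which leaves $O(W^2)$ choices.
\item Suppose it is $12|34$. There are $O(hW)$ choices for $(n_1,n_2)$. Their labels differ in some position $l \geq 1$, and this forces $j_l(n_3) \in \{j_l(n_1),j_l(n_2)\}$. So there are at most $2\kappa h$ choices for $n_3$, and then $O(W)$ choices for $n_4$.
\end{itemize}
The variance is thus $O(\kappa W^2 h^2)$, that is,
\begin{equation} \label{var}
\big\| \langle M(C),M(C') \rangle - \Gamma(C,C') \big\|_2 \ll s^{-3/40} h.
\end{equation}
Furthermore $\|M_j(C)\|_2^2 \ll \kappa W h$ and $\Gamma(C,C) \geq h$.

Put $\tilde m(C) = \tau M(C)/\sqrt{\Gamma(C,C)}$, so that $\|\tilde m_j(C)\|_2 \ll \tau s^{-7/80}$. Let $m(C) = \tilde m(C)$ if
\begin{equation} \label{trunc}
|\tilde m(C)|_\infty \leq s^{-1/20} \qquad \text{and} \qquad |\tilde m(C)|_2^2 \leq 2\tau^2,
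\end{equation}
and let $m(C)=0$ otherwise. Then (i) holds. The polynomials $M_j(C)$ and $|M(C)|_2^2$ have degree at most $2k$. By \eqref{var}, Lemma \ref{bonami} and Markov's inequality with a large exponent, the probability that \eqref{trunc} fails decays faster than any power of $s$, uniformly in $C$.

Lemma \ref{bonami} and \eqref{var} also give
$$
\|\langle m(C),m(C') \rangle\|_p \ll \tau^2 \big( \Gamma(C,C')/h + s^{-3/40} \big).
$$
This remains true for all $C,C'$ if we set $\Gamma(C,C')=0$ unless both sets are rich. For rich $C$ there are $O(hW)$ pairs in $G_C \times G$ with identical labels, and the second member of a pair lies in $C_i'$ with probability $1/d$. Hence $\E_* \Gamma(C_i,C_i') \ll hW/d$, and (ii) follows from Minkowski's inequality.

To prove (iii), let $\tilde g$ be the part of $g_0$ of degree at most $20r$ in $y$. We replace $g_0(m(C),X_n)$ in \eqref{gain} by $\tilde g(\tilde m(C),X_n)$. The two differ by at most $s^{-r}$ when \eqref{trunc} holds, and by at most $(1+\tau N)^{20r}$ otherwise. In view of the probability that \eqref{trunc} fails, the replacement changes \eqref{gain} by $O(1/s)$. Afterwards each term is the expectation of a polynomial in the signs with nonnegative coefficients, and is therefore nonnegative. The terms with $n \in G_C$ have the sum
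$$
\E_\xi \langle \tilde m(C),M(C) \rangle = \tau \sqrt{\Gamma(C,C)} \geq \tau \sqrt{h},
$$
and (iii) follows.
\end{proof}

Note that $\psi_C \geq 0$ and $\E_\xi \psi_C = 1$ for every $C$. Our next aim is to show that for most $\xi$ the function $\psi_{C_i}$ is also nearly a probability density with respect to the $i$-th column. For $i \in I_*$ and $1 \leq n \leq N$ put
$$
Y_{i,n} = \E_* (\psi_{C_i} \mid n \in C_i), \qquad Y_{i,0} = \E_* \psi_{C_i}, \qquad U_i = \E_* \prod_{j \in I_0} \big(1+2m_j(C_i)\xi_j\big).
$$
Let $V$ be either $Y_{i,0}$ or $U_i$, and abbreviate $m=m(C_i)$, $m'=m(C_i')$. Applying Lemma \ref{bonami} in the variables $\xi^0$ only, and using Lemma \ref{riesz}(i), we get
$$
\big( \E_{\xi^0} |V-1|^p \big)^{2/p} \leq \E_* \prod_{j \in I_0} (1+4p\, m_j m_j') - 1 \leq \E_* e^{4p\langle m,m' \rangle} - 1 \leq 4p\, e^{8p\tau^2}\, \E_* |\langle m,m' \rangle|.
$$
In the same way $\|\psi_C\|_p^2 \leq e^{2p\tau^2}$ for every $C$. By Lemma \ref{riesz}(ii), \eqref{tau} and Minkowski's inequality,
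\begin{equation} \label{moments}
\|Y_{i,0}-1\|_p \ll s^{-1/50}, \qquad \|U_i-1\|_p \ll s^{-1/50}, \qquad \|Y_{i,n}\|_p \leq s^{1/100}.
\end{equation}
Let $\Omega$ be the set of those $\xi$ for which
$$
|Y_{i,0}-1| \leq s^{-1/100}, \qquad U_i \leq 2, \qquad Y_{i,n} \leq s^{1/4} \qquad (i \in I_*,\ 1 \leq n \leq N).
$$
By Markov's inequality,
\begin{equation} \label{omega}
\PP(\xi \notin \Omega) \ll Nd\, s^{-p/100} \leq s^{-3r}.
\end{equation}
Since $(1+x)^2 \leq (1+2x)e^{2x^2}$ for $|x| \leq 1/4$, we have $\E_* \psi_{C_i}^2 \leq e^{4\tau^2} U_i \leq 2e^{4\tau^2}$ on $\Omega$.

Now we change the measure. For $\xi \in \Omega$, $t \in [0,1]$ and $i \in I_*$ define
$$
\rho_i = \begin{cases} 1+t\theta(\psi_{C_i}-1) & \text{if } z_i=-1, \\ 1-t\theta(Y_{i,0}-1) & \text{if } z_i=1. \end{cases}
$$
For fixed $\xi$ these random variables are independent and nonnegative, and $\E_* \rho_i = 1$. Moreover
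$$
\E_* \rho_i^2 \leq 1+\theta^2\, \E_* (\psi_{C_i}-1)^2 \leq 1+3\theta^2 e^{4\tau^2} \leq e^{2u/s}.
$$
For the last step, note that $3\theta^2 e^{4\tau^2} \leq u/s$ if $u \leq s$, while $\theta^2=1/4$ and $4\tau^2 \leq u/s$ if $u \geq s$. As $d \leq s/11$, the function $\rho = \one_\Omega(\xi) \prod_{i \in I_*} \rho_i$ is admissible in \eqref{change}. We use it to weight the integration error of the function
\begin{equation} \label{test}
\big(1-F_\xi(x)\big) \prod_{i \in H(x) \cap I_*} \frac{1+z_i}{2} = \one_{B(\xi_+,z)}(x) - \sum_{\sigma \in \{\pm 1\}^{k+1}} \sigma_0 \cdots \sigma_k\, \one_{B(\sigma\xi,z)}(x).
\end{equation}
By Lemma \ref{good}(c) and \eqref{change}, the weighted error has expectation $O(\ve)$.

To compute this expectation, put
$$
y_{i,n} = \frac{\theta(Y_{i,n}-1)}{2d-1}, \qquad \varphi_n(t) = \prod_{i \in I_*} (1-t y_{i,n}), \qquad L_n = \sum_{i \in I_*} y_{i,n} \qquad (0 \leq n \leq N).
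$$
Fix $\xi \in \Omega$. Under the density $\prod_i \rho_i$, the product on the left-hand side of \eqref{test}, evaluated at $x=X_n$, has mean
$$
\prod_{i \in I_*} \left( 1-\frac{1+t\theta(Y_{i,n}-1)}{2d} \right) = \left(1-\frac{1}{2d}\right)^d \varphi_n(t).
$$
The mean of its integral over $x$ is given by the same formula with $n=0$. Since $F_\xi$ depends only on the coordinates in $I$ and $(1-\frac{1}{2d})^d \geq 1/2$, we obtain
\begin{equation} \label{products}
\left| \E_\xi \left[ \one_\Omega \left( \frac{1}{N} \sum_{n=1}^N \big(1-F_\xi(X_n)\big) \varphi_n(t) - (1-\bar F_\xi) \varphi_0(t) \right) \right] \right| \ll \ve \qquad (0 \leq t \leq 1).
\end{equation}

We pass from the products $\varphi_n$ to the sums $L_n$ by Lemma \ref{diff}, with $R=50r$. On $\Omega$ we have $-1/d \leq y_{i,n} \leq s^{1/4}/d$ for all $n \geq 0$, so the lemma applies. Furthermore $\sum_i y_{i,n}^2 \ll s^{-1/2}$ and $\sum_i |y_{i,0}| \leq s^{-1/100}$. Thus, on $\Omega$,
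$$
L_n \geq \sum_\ell a_\ell \varphi_n(t_\ell) - O(s^{-r}) \quad (1 \leq n \leq N), \qquad L_0 \leq \sum_\ell a_\ell \varphi_0(t_\ell) + O(s^{-r}).
$$
These one-sided estimates suffice, because the weights $1-F_\xi(X_n)$ and $1-\bar F_\xi$ lie in $[0,2]$. Together with \eqref{products} and $s^{-r} \leq \ve$ they show that
$$
Q = \frac{1}{N} \sum_{n=1}^N \big(1-F_\xi(X_n)\big) L_n - (1-\bar F_\xi) L_0
$$
satisfies $\E_\xi (\one_\Omega Q) \geq -O(\ve)$. By \eqref{moments} we have $\|Q\|_2 \ll s^{1/100}$, so by \eqref{omega} the complement of $\Omega$ contributes $O(s^{-r})$ to $\E_\xi Q$. Hence $\E_\xi Q \geq -O(\ve)$. As $\E_\xi L_n = 0$ for $0 \leq n \leq N$, this means that
\begin{equation} \label{final}
\frac{1}{N} \sum_{n=1}^N \E_\xi \big( F_\xi(X_n) L_n \big) - \E_\xi (\bar F_\xi L_0) \leq O(\ve).
\end{equation}

On the other hand, $\E_\xi F_\xi(X_n)=0$ and $Y_{i,n} = d\, \E_* (\psi_{C_i} \one_{\{n \in C_i\}})$. So the first term in \eqref{final} equals
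$$
\frac{\theta d}{(2d-1)N} \sum_{i \in I_*} \E_* \E_\xi \Big( \psi_{C_i} \sum_{n \in C_i} F_\xi(X_n) \Big).
$$
The inner expectation vanishes unless $C_i$ is rich. By Lemma \ref{riesz}(iii) and Lemma \ref{good}(b), the whole expression is
$$
\gg \frac{\theta d \tau \sqrt{h}}{N} \gg \theta\tau \sqrt{\frac{d}{N}}.
$$
By \eqref{moments} we have $\|L_0\|_2 \leq \theta$, so \eqref{mean} shows that the second term in \eqref{final} is $o(\theta\tau\sqrt{d/N})$. Using \eqref{tau}, we conclude that
$$
\sqrt{\frac{u}{N}} \ll \theta\tau \sqrt{\frac{d}{N}} \ll \ve = c \sqrt{\frac{u}{N}}.
$$
The implied constants depend only on $A$, so this is impossible for sufficiently small $c$. Hence \eqref{hyp} is false, and Theorem \ref{th1} is proved. \qed

\section{Proofs of Corollary \ref{co1} and Proposition \ref{pr1}}

\begin{proof}[Proof of Corollary \ref{co1}]
Let $u = \log((1-q)^{-1})$ and $u' = \min\{u, s\log s\}$. If $s < 20 \log N$, then $s$ and $N$ are bounded in terms of $A$, and the lower bounds follow from $\delta^* \geq \delta \geq 1/(2N)$. Otherwise either assumption on $q$ gives $u' \geq 20 \log N$. Since $e^{-u'} \geq 1-q$, Theorem \ref{th1} yields
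$$
\delta^*(q,N,s) \geq \delta(q,N,s) \geq c(A) \min\big\{1,\sqrt{u'/N}\big\}.
$$

The upper bound $1$ is trivial. Monte Carlo points give $\delta^* \leq 14\sqrt{u/N}$ for $u \geq s$ by \eqref{ah}, and $\delta \leq \sqrt{u/N}$ for $u \geq 20 \log N$ by \eqref{hoeff}. For the third bound we use that axis-parallel boxes modulo one have VC-dimension $O(s \log s)$, by Gillibert, Lachmann and M\"ullner \cite[Theorem 1.1]{glm}. As observed in \cite{np}, one can therefore apply \cite[Theorem 4]{hnww}. It provides an $N$-point set whose discrepancy with respect to all such boxes is at most $c_{\mathrm{abs}} \sqrt{s \log s/N}$. Every shift of this set modulo one has star-discrepancy bounded by the same quantity. A uniform random shift thus gives a product design which satisfies this bound with probability one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
Condition a Monte Carlo point set on the event \eqref{ah} with $q=1-1/N$. By symmetry all points then have the same density $g$, and $g \leq N/(N-1)$. Hence $N-(N-1)g$ is a probability density. Choose one of the $N$ points uniformly at random and replace it by an independent point with this density. Afterwards every point has the density
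$$
\frac{N-1}{N}\, g + \frac{1}{N} \big( N-(N-1)g \big) = 1,
$$
and the star-discrepancy has changed by at most $1/N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ah} C.~Aistleitner and M.~Hofer. Probabilistic discrepancy bound for Monte Carlo point sets. \emph{Math. Comp.}, 83:1373--1381, 2014.

\bibitem{bon} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem{cp} R.~Cranley and T.~N.~L.~Patterson. Randomization of number theoretic methods for multiple integration. \emph{SIAM J. Numer. Anal.}, 13:904--914, 1976.

\bibitem{dick} J.~Dick. Optimal polynomial tractability exponents for the inverse star discrepancy. arXiv:2607.23571, 2026.

\bibitem{doerr} B.~Doerr. A lower bound for the discrepancy of a random point set. \emph{J. Complexity}, 30:16--20, 2014.

\bibitem{ddg} B.~Doerr, C.~Doerr, and M.~Gnewuch. Probabilistic lower bounds for the discrepancy of Latin hypercube samples. In \emph{Contemporary Computational Mathematics -- A Celebration of the 80th Birthday of Ian Sloan}, pages 339--350. Springer, 2018.

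\bibitem{glm} P.~Gillibert, T.~Lachmann, and C.~M\"ullner. The VC-dimension of axis-parallel boxes on the torus. arXiv:2004.13861, 2020.

\bibitem{gh} M.~Gnewuch and N.~Hebbinghaus. Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples. \emph{Ann. Appl. Probab.}, 31:1944--1965, 2021.

\bibitem{gpw} M.~Gnewuch, H.~Pasing, and C.~Wei\ss. A generalized Faulhaber inequality, improved bracketing covers, and applications to discrepancy. \emph{Math. Comp.}, 90:2873--2898, 2021.

\bibitem{hal} G.~Hal\'asz. On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory, Vol.~2}, pages 79--94. Academic Press, 1981.

\bibitem{hnww} S.~Heinrich, E.~Novak, G.~W.~Wasilkowski, and H.~Wo\'zniakowski. The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.}, 96:279--302, 2001.

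\bibitem{hin} A.~Hinrichs. Covering numbers, Vapnik--\v{C}ervonenkis classes and bounds for the star-discrepancy. \emph{J. Complexity}, 20:477--483, 2004.

\bibitem{kr} R.~J.~Kunsch and D.~Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. \emph{Adv. Comput. Math.}, 45:3095--3122, 2019.

\bibitem{lit} J.~E.~Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quart. J. Math.}, 1:164--174, 1930.

\bibitem{np} E.~Novak and F.~Pillichshammer. Tractability versus curse of dimensionality for geometric $L_p$-discrepancies. arXiv:2606.24195, 2026.

\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{owen} A.~B.~Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages 299--317. Springer, 1995.

\bibitem{stein} S.~Steinerberger. An elementary proof of a lower bound for the inverse of the star discrepancy. \emph{J. Complexity}, 75:101713, 2023.

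\bibitem{suz} K.~Suzuki. Asymptotically optimal bracketing covers for anchored boxes with applications to star discrepancy. arXiv:2608.00899, 2026.

\end{thebibliography}

\end{document}
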